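# Worst-case optimal convex link prices for competitive routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many users split their traffic over a directed network, each minimizing its own cost. An operator who knows the network, but not the users, gives each link a price per unit of flow. The price may be any finite, convex, nondecreasing, continuously differentiable function of that link's load. We determine what such prices can guarantee at all Nash equilibria, in the worst case over networks and users. For total delay with link delays $a_l\lambda^p$, $p\ge1$, the best ratio to the optimum is exactly $\big((1+\sqrt{p+1})/2\big)^{p+1}$, the known bound without tolls. For the largest link utilization in networks with $m$ links, the best ratio is $(1+o(1))\sqrt{(e/2)\ln m}$, and monomial prices attain it. If the traffic is known to fit the capacities, the smallest utilization that can be guaranteed is $(1+o(1))\sqrt{(1/2)\ln m}$.

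**Keywords.** Routing games; atomic splittable flow; link pricing; price of anarchy.

# 1 Introduction

We consider networks shared by users, such as carriers or transportation companies, each of which controls a significant amount of flow. Such a user takes into account the effect of its routing on its own traffic, but not on that of others. The resulting Nash equilibria are generally inefficient, and the question is how far an operator can repair this by pricing the links.

Altman, Başar, Jiménez and Shimkin [1] studied the polynomial costs of the US Bureau of Public Roads (BPR). They proved that the equilibrium is unique for small exponents. They also showed that monomial costs of a common degree admit a socially optimal equilibrium, whatever the demands, if all users have the same source and destination. They proposed this as a basis for designing prices that lead to optimal use of a network.

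The uniqueness question has since been settled: see [4] for counterexamples and [9] for the class of costs that ensures uniqueness. Without tolls, the worst loss of efficiency was bounded in [7, 8] and determined in [13]. If the operator knows every user's demand, constant tolls can make an optimal flow an equilibrium [14].

In the neighboring models, tolls help even when the demands are unknown. For infinitesimal users, marginal cost tolls restore optimality [3]; see [6] for constant tolls. For unsplittable unit demands, the best local tolls reduce the worst ratio for quartic costs from about 268 to about 55 [11].

In this paper we solve the worst-case pricing problem for splittable users whose number, endpoints and demands are unknown. We allow all finite, convex, nondecreasing, continuously differentiable link prices, and we require the guarantee to hold at every equilibrium.

- For total delay with monomial delays of degree $p\ge1$, pricing cannot improve the worst-case ratio at all. For $p=4$ it remains about $11.09$.
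- For the largest link utilization, a loss of order $\sqrt{\ln m}$ is unavoidable. The BPR prices proposed in [1] are optimal, including the leading constant, when their exponent is about $2\ln m$.
- If the traffic is known to fit the capacities, a price of Gaussian growth improves the constant by a factor $\sqrt e$, and this is optimal too.

The upper bounds rest on an inequality from [7, 8, 13] and on the familiar use of logarithmic exponents to control a maximum, as in [5]. The main contribution is the lower bounds. Unlike the bounds for local tolls in [11], they let the operator price every link separately with full knowledge of the topology. One network must therefore defeat all prices. Our counting arguments are similar in spirit to lower bounds for coordination mechanisms [2].

Section 2 presents the model and Section 3 the networks used for the lower bounds. Section 4 treats total delay and Section 5 link utilization.

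# 2 The model

The network is a directed graph with a set $L$ of $m$ links. A *population* is a finite set of users, each with a source, a destination and a positive demand. User $i$ chooses a flow $(\lambda^i_l)_{l\in L}$ that ships its demand. The load of link $l$ is $\lambda_l=\sum_i\lambda^i_l$.

A *price system* $f$ gives each link a convex, nondecreasing, continuously differentiable function $f_l:[0,\infty)\to[0,\infty)$. This is the whole cost per unit of flow that users perceive, including any delay. It may depend on the network in any way, but not on the population. User $i$ minimizes
$$J^i(\lambda)=\sum_l\lambda^i_lf_l(\lambda_l).$$
This is convex in its own flow, and a Nash equilibrium exists [10, 12]. A feasible $\lambda$ is an equilibrium if and only if, for every $i$ and every feasible $y$,
$$\sum_l\big(f_l(\lambda_l)+\lambda^i_lf_l'(\lambda_l)\big)(\lambda^i_l-y^i_l)\le0 .$$
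As in [7, 8, 13], we sum over $i$ and use $\sum_i\lambda^i_l(y^i_l-\lambda^i_l)\le y_l^2/4$ to obtain
$$\sum_l\Big[(\lambda_l-y_l)f_l(\lambda_l)-\tfrac14y_l^2f_l'(\lambda_l)\Big]\le0. \tag{1}$$

We may change the unit of flow. If $\lambda$ is an equilibrium for the prices $f_l(\kappa\,\cdot)$, then $\kappa\lambda$ is one for $f$, with demands multiplied by $\kappa$.

# 3 Line networks

A *line network* is built from disjoint directed paths, called *lines*. Their links are *trunk links* and their subpaths are *segments*. A *connection* is a set of two or more segments on distinct lines. Each connection receives a new source and a new destination. New *access links* join the source to the start of each segment, and the end of each segment to the destination.

The network is acyclic, and a connection has exactly one route per segment. We use only two kinds of users:

- at most one user on each connection;
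- *captive* users, who travel from the tail to the head of a trunk link and have no other route.

An access link then never carries more than a trunk link of its segment.

Put $g_l=f_l-f_l(0)$. For a segment $P$, let
$$G_P=\sum_{l\in P}g_l(\lambda_l),\qquad D_P=\sum_{l\in P}g_l'(\lambda_l).$$
We write $G_P(u)$ and $D_P(u)$ when all loads on $P$ equal $u$. A user sending $z$ through $P$ has marginal cost
$$\pi_P(z)+G_P+zD_P \tag{2}$$
on that route. Here $\pi_P(z)$ is $\sum_{l\in P}f_l(0)$ plus the marginal cost of the two access links. It is continuous and nondecreasing. It also depends on the connection, which will be clear from the context.

At equilibrium, every route that a user employs minimizes (2). We can therefore construct equilibria by *completion*. We prescribe the trunk loads, choose flows that satisfy this condition and do not exceed those loads, and supply the remainder by captive users.

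By convexity,
$$g_l(u)\le ug_l'(u),\qquad g_l(u)+zg_l'(u)\le g_l(u+z). \tag{3}$$
For a parameter $\eta\in(0,1]$ define
$$H_P(u)=G_P(u)+\eta uD_P(u).$$
Both $G_P(u)/u$ and $H_P(u)/u$ are nondecreasing, and
$$G_P(u)\le H_P(u)\le\min\{G_P(2u),\,2uD_P(u)\}.$$

For a *level* $t>0$, let $v_P(t)$ be the unique solution of $H_P(v)=t$, or $\infty$ if all prices on $P$ are constant. Shrinking $P$ can only increase $v_P$, and $v_P(st)\le sv_P(t)$ for $s\ge1$.

Let $0<\varepsilon<1$, $v=v_P(t)<\infty$ and $v^-=v_P((1-\varepsilon)t)$. Then $G_P(v)=t-\eta vD_P(v)$ and $G_P(v^-)\le(1-\varepsilon)t$, so convexity gives
$$\varepsilon t\le D_P(v)\,(v-v^-+\eta v). \tag{4}$$

The next lemma limits what the operator can do with the access links.

**Lemma 1** *Consider $X$ connections, the $i$th consisting of some common segments and one further segment $Q_i$. Each has a user with demand $3z/2$, and captive users may be present. Suppose that at an equilibrium the $X$ users send a total of at most $\zeta X$ through the common segments, where $\zeta\le z/2$. Then in some connection $i$,*
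$$\pi_{Q_i}(z)\le\pi_P(\zeta)+G_P+\zeta D_P\quad\text{for every common segment }P.$$

**Proof:** Some user sends at most $\zeta$ through the common segments, and hence at least $z$ through $Q_i$. Compare its marginal costs (2). ◇

# 4 Optimal prices: Total delay

In this section the delay of link $l$ is $a_l\lambda_l^p$, with $a_l>0$ and $p\ge1$. The total delay is $J(\lambda)=\sum_la_l\lambda_l^{p+1}$; tolls are not counted. A price system *guarantees the ratio* $\rho$ if $J(\lambda)\le\rho J(y)$ for every population, every equilibrium $\lambda$ and every feasible $y$. Define
$$\beta=\frac{1+\sqrt{p+1}}2,\qquad\text{so that}\quad p=4\beta(\beta-1).$$

**Theorem 1** *(i) In every network, the prices $f_l(\lambda)=a_l\lambda^p$ guarantee the ratio $\beta^{p+1}$.*

*(ii) For every $\rho<\beta^{p+1}$ there is an acyclic network in which no price system guarantees the ratio $\rho$.*

Part (i) is the bound of [13], and is included for completeness.

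**Proof:** (i) Put $x=J(\lambda)^{1/(p+1)}$ and $x_0=J(y)^{1/(p+1)}$. By (1) and Hölder's inequality, $x^2\le xx_0+px_0^2/4$. Thus $x\le\beta x_0$.

(ii) Take $n$ lines of $\ell$ links each, with all possible connections, and let $a_l=1$ on trunk links. For our populations, the sum of $y_l^{p+1}$ over access links is at most twice the sum over trunk links, as one sees by charging each segment to its first link. By giving the access links small coefficients, we may therefore omit them from $J$.

Suppose that $f$ guarantees $\rho<\beta^{p+1}$. We choose a small $\varepsilon$ and then large integers $\ell$, $K$ and $n$, in that order and independently of $f$. Set $\eta=\varepsilon^2$. Constants in $O(\varepsilon)$ depend only on $p$. *Few* means a number bounded independently of $n$ and $f$.

*Step 1: Access prices are nearly equal.* Put $X_0=\lceil16\beta^2\ell\rceil$ and $\omega_k=9\beta^2\ell\sqrt k$. In a connection with $k$ segments, call $Q$ *dear at* $z>0$ if
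$$\pi_Q(z)>\pi_P(z)+G_P(\omega_kz)$$
for some other segment $P$. We claim that, given $k-1$ segments on distinct lines, fewer than $kX_0$ other lines contain a segment that is dear at $z$ when added to them.

Otherwise, form the population of Lemma 1 on $X=kX_0$ such lines, without captive users. Routing everyone on the added segments costs at most $X\ell(2z)^{p+1}$. The equilibrium loads $\Lambda_P$ of the common segments therefore satisfy
$$\sum_P\Lambda_P^{p+1}\le X\ell(2\beta z)^{p+1}.$$
By Hölder's inequality and $p\ge1$,
$$\sum_P\Lambda_P\le2\beta zk\sqrt{X_0\ell}\le Xz/2,\qquad \Lambda_P+z/2\le\omega_kz.$$
Lemma 1 with $\zeta=z/2$, together with (3), shows that some added segment is not dear. This contradiction proves the claim.

*Step 2: Lines and links can be compared.* First, only few lines have constant prices throughout. Otherwise fix $X$ such lines $A$, where $X^p>(2\beta)^{p+1}$. By Step 1 there is another such line $B$ with $\pi_B(1)\le\pi_A(1)$ in all $X$ connections $\{A,B\}$. Give each of these a user with demand 2. The users do not affect one another, and each has an optimal choice sending at least 1 through $B$. The resulting ratio is at least $X^p/2^{p+1}>\rho$.

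Now let $A$ and $B$ be positions on a line, each either the whole line or a single link, with lengths $|A|$ and $|B|$. Put $C=(96\beta)^{p+1}$. We claim that there is $r=r(p,\ell)$ with the following property. For no $s,t>0$ are there $2r$ distinct lines with
$$|A|v_A(t)^p\le s\ \text{ on $r$ of them},\qquad |B|v_B(t)^p\ge Cs\ \text{ on the other $r$}.$$

Suppose there are. Put $x=(s/|A|)^{1/p}$ and $x'=(Cs/|B|)^{1/p}$. On the respective lines, $G_A(4x)\ge2t$ and $G_B(x')\le t$. Let
$$Z=\lceil\omega_2\rceil+4X_0,\qquad z=\min\{x,x'\}/Z.$$
Use $\lfloor x'/(4z)\rfloor$ of the segments $A$ and $\lfloor x/z\rfloor$ of the segments $B$. The value $r=\lceil ZC\ell\rceil$ suffices for this.

Put captive load $4x$ on each $A$. Put a user with demand $2z$ on each connection $\{A,B\}$ in which $B$ is not dear at $z$. By Step 1, at least half of the pairs receive a user.

The load of any $B$ is at most $x'/2$. If a user sent less than $z$ through $B$ at equilibrium, its marginal cost there would be at most
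$$\pi_B(z)+G_B(x')\le\pi_A(z)+G_A(x)+t<\pi_A(z)+G_A(4x).$$
This is below its marginal cost on $A$, which is impossible. So the average load of the segments $B$ is at least $x'/16$, and
$$J(\lambda)\ge\frac{x}{2z}|B|\Big(\frac{x'}{16}\Big)^{p+1}.$$
Routing everyone on the segments $A$ costs at most $\frac{x'}{4z}|A|(6x)^{p+1}$. The ratio is at least $2C/96^{p+1}>\rho$, which proves the claim.

Let $s(t)$ be the $2r$th smallest value of $\ell v_A(t)^p$ among the whole lines $A$. It is finite for large $n$. Applying the claim in both directions shows that, for each $t$, all but few lines satisfy
$$s(t)/C\le|B|v_B(t)^p\le Cs(t) \tag{5}$$
both for the whole line and for each of its links.

*Step 3: At some level the elasticity is nearly $p$ or more.* Let $t_j=(1-\varepsilon)^{-j}$, and let $S$ be the largest integer with $t_S\le\ell$. Discard the few lines that violate (5) at one of $t_0,\dots,t_S$. On a remaining line, write $G,D,H,v$ for the functions of the whole line.

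At load $\max_lv_l(1)$, every link contributes at least 1 to $H$. By (5), therefore, $v(t_S)\le(C^2\ell)^{1/p}v(1)$. For large $\ell$, some $j\in\{1,\dots,S\}$ satisfies
$$\ln\frac{v(t_j)}{v(t_{j-1})}\le\frac{\ln(C^2\ell)}{pS}\le\frac{\varepsilon(1+\varepsilon)}p .$$
With $t=t_j$ and $u=v(t)$, (4) and (5) give
$$uD(u)\ge(p-O(\varepsilon))t,\qquad H_l(u)\le t\,(C^2/\ell)^{1/p}\ \text{ for every link } l\text{ of the line}. \tag{6}$$

By (5) and the pigeonhole principle, a set $\mathcal K$ of lines has a common $j$ and values of $u$ within a factor $1+\varepsilon$, and $|\mathcal K|$ tends to infinity with $n$. Change the units of flow and price so that $t=1$ and $\beta\le u\le(1+\varepsilon)\beta$. Prescribe on each line of $\mathcal K$ its own load $u$, and load zero on all other lines. Then
$$G+\tfrac12D=1+(\tfrac12-\eta u)D\ge1+\frac p{2\beta}-O(\varepsilon)=2\beta-1-O(\varepsilon).$$

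By (6), the contribution of any one link to $H$ or to $D$ tends to zero as $\ell$ grows. Put $w=\lceil1/\varepsilon\rceil$. On each line of $\mathcal K$ we can thus choose:

- a partition into $w$ segments, called *pieces*, each with $(1-\varepsilon)/w\le H_P\le(1+\varepsilon)/w$;
- $w'$ disjoint segments, called *homes*, each with $G_P+\frac12D_P\ge(1+2\varepsilon)/w$, where
$$\beta-\tfrac12-O(\varepsilon)\le\frac{w'}{2w}\le\beta-\tfrac12-2\varepsilon. \tag{7}$$

Put $\theta=\varepsilon^3$. After another use of the pigeonhole principle, the pieces and homes have the same positions on all lines of $\mathcal K$, and corresponding pieces have values of $G_P$ within $\theta$. We may take $n'=|\mathcal K|$ to be an arbitrarily large multiple of $w$.

*Step 4: An inefficient equilibrium.* Put $z=1/(2K-2)$, with $K$ so large that $\omega_Kz\le\theta$ and $z\le\eta\theta$. Every segment $P$ on a line of $\mathcal K$ then has $G_P(\omega_Kz)\le\theta$ and $zD_P\le\theta$.

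Consider a connection formed by a home and by corresponding pieces on $K-1$ other lines of $\mathcal K$, with no piece dear at $z$. Split a flow of $1/2$ among the pieces so that, at the prescribed loads, the used pieces have a common marginal cost $\mu$ and the others have at least $\mu$. Some piece $Q$ receives at most $z$, so
$$\mu\le\pi_Q(z)+G_Q+zD_Q\le\pi_Q(z)+(1+\varepsilon)/w+\theta .$$
At flow $z$, the marginal costs of the pieces differ by at most $3\theta$. Every piece has $D_P\ge(1-\varepsilon)/(2uw)$, and so receives at most $z+3\theta/D_P\le\varepsilon$.

The marginal cost of the home at flow $1/2$ is at least $\pi_Q(z)-\theta+(1+2\varepsilon)/w\ge\mu$. Hence some flow in $[0,1/2]$ on the home satisfies the equilibrium condition. We let the user's demand be the total of these flows.

We create one such user for each of the $n'w'$ homes, distributing them equally among the $w$ piece positions. They are added one at a time. Call a piece *open* if earlier users have sent at most $\beta-\frac12-\varepsilon$ through it, not counting flow on their homes. By (7), at least $\varepsilon n'/\beta$ pieces in each position are always open.

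Choose at random $K-1$ open pieces in the required position, off the line of the home. By Step 1, each is dear with probability at most $KX_0/(\varepsilon n'/\beta-K)$. For large $n'$ some choice has no dear piece, and we use it.

At the end, the flow $T_l$ that crosses link $l$ as part of a piece is at most $\beta-\frac12$, and home flow adds at most $\frac12$. Completion gives an equilibrium with $J(\lambda)\ge n'\ell\beta^{p+1}$.

Now route every connection's user entirely on its home. The load of $l$ becomes at most $u-T_l+\frac12$. These bounds lie in $[1,2\beta+1]$, and by (7) their mean is $1+O(\varepsilon)$. This routing therefore costs at most $n'\ell(1+O(\varepsilon))$. Thus $\rho\ge(1-O(\varepsilon))\beta^{p+1}$, a contradiction for small $\varepsilon$. ◇

# 5 Optimal prices: Link utilization

Each link now has a nominal capacity $c_l>0$, and the *utilization* of a flow is $\max_l\lambda_l/c_l$.

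Given a network and a price system, take the supremum, over populations and equilibria, of the equilibrium utilization divided by the least feasible utilization. Take the infimum of this over price systems, and then the supremum over networks with $m$ links. Call the result $\rho(m)$. Define $\rho_1(m)$ in the same way from the equilibrium utilization itself, admitting only populations that can be routed within the capacities.

**Theorem 2** *As $m\to\infty$,*
$$\rho(m)=(1+o(1))\sqrt{\tfrac e2\ln m},\qquad \rho_1(m)=(1+o(1))\sqrt{\tfrac12\ln m}.$$
*The upper bounds are attained by prices $f_l(\lambda)=\varphi(\lambda/c_l)/c_l$. For the first, $\varphi(u)=u^{2\ln m-1}$. For the second,*
$$\varphi(u)=2\quad(u\le1),\qquad \varphi(u)=\frac{e^{2(u-1)^2}-1}{(u-1)^2}\quad(u>1).$$
*The lower bounds hold in acyclic networks with unit capacities.*

**Proof of the upper bounds:** Apply Theorem 1(i) with $a_l=c_l^{-p-1}$ and $p+1=2\ln m$. The ratio of utilizations is at most $\beta m^{1/(p+1)}=\sqrt e\,(1+\sqrt{2\ln m})/2$.

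The second function $\varphi$ is an admissible price, as its power series in $u-1$ shows. Put $\psi(u)=(u-1)\varphi(u)-\varphi'(u)/4$. If $y_l\le c_l$ for all $l$, then (1) gives $\sum_l\psi(\lambda_l/c_l)\le0$. Now $\psi\ge-2$ on $[0,1]$, and for $x>0$,
$$\psi(1+x)=\frac{e^{2x^2}-1-2x^2}{2x^3}>0 .$$
Every link thus has $\psi(\lambda_l/c_l)\le2m$, which gives the bound. ◇

For the lower bounds, fix $0<\varepsilon\le1/40$ and let $U$ be an integer that is large in terms of $\varepsilon$. All capacities equal 1. Put $\zeta=U^{-3}$ and $r=U^6+1$.

Call $f$ *safe* if, for every population that fits the capacities, all loads at all equilibria are below $U-1$. A *state* on a set $E$ of trunk links is a population together with an equilibrium, such that:

- no route of any user contains a trunk link outside $E$;
- every link of $E$ carries captive traffic at least $\varepsilon$;
- the population can be routed with loads at most $1-\varepsilon$.

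The *trivial* state consists of captive traffic $\varepsilon$ alone. We first show that lines with a large total slope can push traffic onto a cheap link, whatever the access prices.

**Lemma 2** *Let a line network contain every connection formed by a whole line and a link of another line. Suppose there are states on $U^2$ disjoint sets, each containing a line $A$ with $D_A\ge\Delta\ge0$. Suppose also that $r$ trunk links $b$ outside these sets, called targets, have $g_b(U)\le\Delta/U^2$. Then $f$ is not safe.*

**Proof:** Assume that $f$ is safe. In the connection $\{A,b\}$, put $\tau(A,b)=\pi_b(1/2)-\pi_A(\zeta)$. For each $A$ in turn, reserve the $U^4$ unreserved targets with the largest $\tau(A,b)$. One target $b^*$ remains. Put $\tau_A=\tau(A,b^*)$. We arrange that
$$G_A+\tfrac\varepsilon2D_A-\tau_A\ge\Delta/U^2\quad\text{for every }A. \tag{8}$$

If $\tau_A\le\varepsilon\Delta/4$, the given state satisfies (8). Otherwise replace its population by captive traffic $\varepsilon$ on $A$ and a user with demand $3/4$ on $\{A,b\}$ for each target $b$ reserved for $A$. This can be routed with loads at most $1-\varepsilon$. At equilibrium, $A$ thus carries less than $U=\zeta U^4$. By Lemma 1 and (3),
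$$\tau_A\le G_A+\zeta D_A\le2UD_A .$$
The left side of (8) is then at least $(\varepsilon/2-\zeta)D_A\ge\varepsilon^2\Delta/(32U)$, as required.

These populations have no links in common and avoid $b^*$. Add a user with demand $\varepsilon$ on each connection $\{A,b^*\}$. If it sends $z_A$ through $b^*$, remove $\varepsilon-z_A$ of captive traffic from every link of $A$. The earlier users then remain in equilibrium. The whole population fits the capacities, with the new users routed on their lines.

Write $g=g_{b^*}$ and $Z=\sum_Az_A$. For $\delta>0$ let
$$F_A=\pi_{b^*}(z_A)+g(Z)+z_Ag'(Z)-\delta-\big[\pi_A(\varepsilon-z_A)+G_A+(\varepsilon-z_A)D_A\big].$$
Apply Brouwer's theorem to the projection of $z-F(z)$ onto $[0,\varepsilon]^{U^2}$. It yields a point where $F_A\ge0$ if $z_A<\varepsilon$, and $F_A\le0$ if $z_A>0$.

If $Z\le U-1$ there, some $z_A$ is at most $\varepsilon/2$. Then (3) and (8) give $F_A\le g(U)-\delta-\Delta/U^2<0$, which is impossible. So $Z>U-1$. A limit point as $\delta\to0$ is an equilibrium with $Z\ge U-1$, contradicting safety. ◇

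We now define the network. The integer $S$ will be chosen later. Put
$$q=U^2,\qquad K=h=\lceil U^{3/2}\rceil,\qquad \ell=q^h,\qquad n=U^{20},\qquad W=U^8,$$
$$\eta=U^{-9/4},\qquad \alpha=(\ln U)^{-2},\qquad R=\lceil\ell U^{27}(1-\varepsilon)^{-S}\rceil .$$

There are $W$ *bundles*, each of $n$ lines with $R\ell$ links. A bundle is cut into $R$ *blocks*, each containing $\ell$ consecutive links of every line. Those $\ell$ links form a *cell* of depth 0. A cell of depth less than $h$ splits into $q$ equal segments, its *children*, so the cells of depth $h$ are single links.

We include the connections required in Lemma 2, and the following ones. Choose a block, the position $I$ of a cell of depth less than $h$, and $K$ lines of the bundle. Take a child of $I$ on one of these lines (the *home*), and $I$ itself on each of the others (the *detours*). A block has at most $\ell n^KKq$ such connections. Hence
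$$\ln m\le S\ln\frac1{1-\varepsilon}+O(U^{3/2}\ln U). \tag{9}$$

A cell $P$ is *steep at level* $t$ if
$$v_P(t)\le U\quad\text{and}\quad v_P(t)-v_P((1-\varepsilon)t)\le\frac{\varepsilon}{4(v_P(t)+12\varepsilon U)} . \tag{10}$$
A *random cell* is obtained by choosing uniformly a block, one of its lines, a depth in $\{1,\dots,h\}$, and a cell of that depth.

**Lemma 3** *Let $f$ be safe. If a random cell of a given block is steep at level $t$ with probability at least $\alpha/2$, then the block has a state in which some trunk link has $g_l'(\lambda_l)\ge t/(2U^4\ell)$.*

The proof is in the Appendix. The idea is that steep prices drive users from their homes onto long detours, and these detours keep the other users' homes congested.

**Lemma 4** *The price system is not safe if there are $r$ trunk links, called targets, for which one of the following holds.*

*(a) Every target has $g_b(U)=0$.*

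*(b) For some $t>0$, every target has $g_b(U)\le(1-\varepsilon)^{-S}t$, and with probability at least $\alpha$ a random cell is steep at level $t$ and lies in a bundle without targets.*

**Proof:** In case (a), apply Lemma 2 with trivial states and $\Delta=0$.

In case (b), suppose that $f$ is safe. At least a fraction $\alpha/2$ of all blocks lie in bundles without targets and satisfy the hypothesis of Lemma 3. So at least $\alpha W/4\ge U^2$ bundles each contain at least $\alpha R/4$ such blocks. Give these blocks the states of Lemma 3, and the other blocks of these bundles trivial states.

This defines a state on each such bundle, in which some line $A$ has
$$D_A\ge\Delta:=\frac{\alpha Rt}{8nU^4\ell}\ge U^2(1-\varepsilon)^{-S}t .$$
Lemma 2 gives a contradiction. ◇

**Proof of the lower bound on $\rho_1$:** Let $S=\lceil2(1+14\varepsilon)^2U^2/\varepsilon\rceil$. Take as targets the $r$ trunk links with the smallest $g_l(U)$, and let $\Gamma$ be the largest of these values. If $\Gamma=0$, Lemma 4(a) applies. Otherwise every cell $P$ in a bundle without targets has $v_P(\Gamma)\le U$.

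Follow such a cell down the levels $(1-\varepsilon)^j\Gamma$, $0\le j<S$. Whenever (10) fails, the quantity $(v_P+12\varepsilon U)^2$ drops by at least $\varepsilon/2-(48U)^{-2}$ on passing to the next level. It starts at no more than $(1+12\varepsilon)^2U^2$ and never increases. The cell is therefore steep at a fraction at least $\varepsilon$ of these levels.

Since $\varepsilon(1-r/W)\ge\alpha$, one of the levels satisfies Lemma 4(b). So no price system is safe. By (9), $\ln m\le(2+O(\varepsilon))U^2$. Networks can be padded with isolated links, and $\varepsilon$ is arbitrary, so the bound follows. ◇

**Proof of the lower bound on $\rho$:** Let
$$S_0=\frac{2(1+24\varepsilon)U^2}{e\varepsilon},\qquad S=\lceil(1+\varepsilon)S_0\rceil .$$
By (9), $\ln m\le(2/e+O(\varepsilon))U^2$. It suffices to show that for every $f$ there is $\kappa>0$ such that $f(\kappa\,\cdot)$ is not safe. By Lemma 4(a), we may assume that fewer than $r$ trunk links have constant prices.

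Consider a cell $P$ in a bundle without such links. Put
$$t_j=(1-\varepsilon)^{-j},\qquad v_j=v_P(t_j),\qquad d_j=\ln\frac{v_j}{v_{j-1}},\qquad x_j=\frac{v_j}{v_{j+S}} .$$
Call $j$ *good* for $P$ if $4U^2x_j(x_j+12\varepsilon)d_j\le\varepsilon$. Under the prices $f(\kappa\,\cdot)$, steepness at $t_j$ means
$$v_j\le\kappa U,\qquad v_j-v_{j-1}\le\frac{\varepsilon\kappa^2}{4(v_j+12\varepsilon\kappa U)} .$$
Since $v_j-v_{j-1}\le v_jd_j$, a good $j$ satisfies this for $\kappa=v_{j+S}/U$, and hence for all larger $\kappa$.

Suppose that $j$ is not good. Then $d_j\ge\varepsilon/(6U^2)$. Moreover, on $(0,1]$ we have
$$x(x+12\varepsilon)\ln(1/x)\le\frac{1+24\varepsilon}{2e},$$
and so $d_{j+1}+\dots+d_{j+S}=\ln(1/x_j)\le S_0d_j$. With $\xi_j=\ln(d_j+U^{-3})$, concavity of the logarithm gives
$$\xi_j-\frac1S\sum_{i=1}^S\xi_{j+i}\ge\frac\varepsilon2. \tag{11}$$

All $\xi_j$ lie in $[-3\ln U,0]$, because $0\le d_j\le\ln\frac1{1-\varepsilon}$. Thus the left side of (11) is always at least $-3\ln U$, and its sum over any interval of indices is at most $3S\ln U$. In a long enough interval, chosen independently of $P$, a fraction at least $\varepsilon/(7\ln U)$ of the indices is therefore good. So some $j$ is good for a random cell with probability at least $(1-r/W)\varepsilon/(7\ln U)$.

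Take as targets the $r$ trunk links with the largest $v_l(t_{j+S})$. Let $\kappa U$ be the smallest of these values; it is finite. Each target has $g_b(\kappa U)\le(1-\varepsilon)^{-S}t_j$, and each cell in a bundle without targets has $v_{j+S}\le\kappa U$. Excluding the bundles with targets loses probability at most $r/W$, which leaves at least $\alpha$. Lemma 4(b) now applies to $f(\kappa\,\cdot)$ at level $t_j$. ◇

The exponent in Theorem 2 has to grow with the network. In particular, the bounded exponents for which [1] proves uniqueness are far from optimal.

**Corollary 1** *Fix $\bar p\ge1$. There are networks with arbitrarily large $m$ in which all prices $a_l\lambda^{p(l)}+b_l$ with $a_l,b_l\ge0$ and $1\le p(l)\le\bar p$ admit an equilibrium of utilization $\Omega(m^{1/(\bar p+14)})$, for a population that fits the capacities.*

**Proof:** Fix $\varepsilon=1/40$. Take $U^2+r$ lines of length $\lceil U^2(U/\varepsilon)^{\bar p}\rceil$, with only the connections of Lemma 2. Then $m=O(U^{\bar p+14})$. Choose the targets and $\Gamma$ as in the proof for $\rho_1$. Every other trunk link has $g_l'(\varepsilon)\ge(\varepsilon/U)^{\bar p}\Gamma$. Apply Lemma 2 with trivial states and $\Delta=U^2\Gamma$. ◇

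# 6 Conclusion

We have determined the worst-case power of convex link prices that are chosen without knowledge of the users. The efficiency found in [1] for a common source and destination cannot be extended to general populations by any such prices. Polynomial prices are nevertheless optimal in the worst case: exactly for total monomial delay, and asymptotically for the utilization ratio.

The lower bounds concern the worst equilibrium and use large networks with many users. They do not cover prices that are nonconvex, take infinite values, or depend on individual users' flows. We also leave open the case where the operator knows the traffic matrix but not how it is divided among the users.

# 7 Appendix

We prove Lemma 3.

*Choice of cells.* Call a steep cell $P$ with parent $I$ *regular* if $v_P(t)\le v_I(t)+\varepsilon$. Along a descending chain of cells, $v_P(t)$ is nondecreasing, so at most $U/\varepsilon$ cells of the chain are steep but not regular. A random cell of the block is therefore regular with probability at least $\alpha/2-U/(\varepsilon h)\ge\alpha/4$. Consequently, for some position $I$, at least $\alpha n/8$ lines each have at least $\alpha q/8\ge3U$ regular children of $I$.

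On such a line $k$, put $u_k=v_I(t)\le U$. If $u_k\le1-\varepsilon$, captive load $1-\varepsilon$ on the block gives $D_I\ge t/2$, and we are done. So assume $u_k>1-\varepsilon$ on all these lines.

On line $k$ choose $\nu=\lceil2u_k+20\varepsilon U\rceil\le3U$ regular children as homes. Prescribe the load $v_P(t)\in[u_k,u_k+\varepsilon]$ on each home $P$, and $u_k$ on the rest of $I$. At these loads, put
$$T_k=u_k-\tfrac12-\varepsilon,\qquad z_k=\frac{T_k}{(K-1)\nu},\qquad M_k=G_I+z_kD_I .$$
For large $U$,
$$4\zeta\le z_k\le\eta u_k,\qquad (K-1)z_k\le\frac1{2+20\varepsilon}\le\frac12-4\varepsilon. \tag{12}$$
Each home thus contributes at most $t$ to $M_k$, and so does the rest of $I$. Also, (4), (10) and $\eta U=o(1/U)$ give $D_P\ge4(1-\varepsilon)(u_k+12\varepsilon U)t$ for each home $P$. Hence
$$M_k\le(\nu+1)t,\qquad \tfrac12D_P\ge(\nu+2)t. \tag{13}$$

Put $\theta=\zeta t$. The pair $(\nu,\lfloor M_k/\theta\rfloor)$ takes $O(U^5)$ values, so it is constant on a set $\mathcal K$ of at least $U^{14}$ lines. Call a connection at position $I$ *fair* if
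$$\pi_Q(1/2)\le\pi_P(\zeta)+\theta$$
for every detour $Q$ and every other segment $P$ of it.

*Case 1: Every set of $K$ lines of $\mathcal K$ carries an unfair connection.* For each set, choose such a connection and a violating pair $(Q,P)$. Delete $Q$ and mark $P$. At most $\binom{|\mathcal K|}{K-1}K^2q$ configurations can result. One of them therefore arises from
$$X\ge\frac{|\mathcal K|-K}{K^3q}\ge KU^4$$
sets, whose deleted detours lie on distinct lines.

In this case we disregard the prescribed loads. Put a user with demand $3/4$ on each of these $X$ connections, and captive traffic $\varepsilon$ on the block. Routing the users on their deleted detours shows that any equilibrium is a state.

Since $f$ is safe, the common segments carry a total of at most $KU\le\zeta X$. By Lemma 1, the marked segment has $G_P+\zeta D_P>\theta$. By (3), $D_P\ge\theta/(2U)$, so one of its links has the required slope.

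*Case 2: On some $K$ lines of $\mathcal K$, all connections at position $I$ are fair.* Use the prescribed loads on these $K$ copies of $I$, and load $\varepsilon$ elsewhere in the block. Let $M$ be the least $M_k$ among these lines. Create one user for each home, with detours on the other $K-1$ lines.

Fix a user, and let $\pi^*$ be the least value of $\pi_Q(\zeta)$ among its detours. By fairness, applied at most twice, every detour has $\pi^*\le\pi_Q\le\pi^*+2\theta$ on $[\zeta,1/2]$. The home has $\pi_P(\zeta)\ge\pi^*-\theta$.

On line $k$, the marginal cost of the detour is
$$\pi_Q(z)+M_k+(z-z_k)D_I ,$$
where $D_I\ge t$ and $M\le M_k\le M+\theta$. It is at least $\pi^*+M$ at $z=z_k$, and at most $\pi^*+M$ at $z=z_k-3\zeta$. Send a flow between these values at which it equals $\pi^*+M$.

By (13), the marginal cost of the home at flow $1/2$ is at least $\pi^*+M$. So some flow in $[0,1/2]$ on the home satisfies the equilibrium condition. The user's demand is the total of its flows.

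Line $k$ receives detour flow from $(K-1)\nu$ users. Since $3\zeta K\nu\le\varepsilon$, this flow totals between $T_k-\varepsilon$ and $T_k$. Completion therefore adds captive traffic at least $\varepsilon$ to every trunk link of the block.

Finally, route each connection's user entirely on its home. By (12), every load is then at most
$$(u_k+\varepsilon)-(T_k-\varepsilon)+\tfrac12-4\varepsilon=1-\varepsilon .$$
The equilibrium is thus a state. By (13), it has a trunk link with $g_l'(\lambda_l)\ge t/\ell$. ◇
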